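# A Sharp Threshold for the Stationarity of Least Squares Autoregressions Fitted to Gaussian ARMA Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares, or conditional maximum likelihood, can return a non-stationary autoregressive (AR) model even when the data are stationary. We determine the order at which this starts to happen. For a zero-mean, causal and invertible Gaussian ARMA series, fitted without intercept on $n$ equations, the first order with a non-stationary fit is $(\pi^2/4+o(1))\,n/\log n$ in probability, whatever the fixed ARMA parameters. For orders $P\to\infty$ with $P=O(n/\log n)$, we find the logarithm of the probability of a non-stationary fit up to an error $o(n/P)$. At order $cn/\log n$ with $c>\pi^2/4$, the number of explosive roots is $n^{1-\pi^2/(4c)+o(1)}$ in probability. Below the threshold, the stationarity constraint in joint order selection and conditional likelihood fitting is therefore redundant with probability tending to one.

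**Keywords:** Autoregressive Time Series, Stationarity, Order Selection, Phase Transition, Large Deviations

## 1 Introduction

Fitting an AR model by conditional likelihood is a linear regression with one additional requirement: the characteristic polynomial must have no zero in the closed unit disc. From order three onwards this constraint is non-convex.

Di Gangi, Lapucci, Schoen and Sortino [6] treat order selection and fitting as a single mixed integer problem, with a bound $P$ on the order. They encode stationarity for orders one and two. At higher orders their algorithm tests the unconstrained fit and, if the test fails, forbids that order. They point out that good solutions may be lost in this way, and that other automatic procedures have the same weakness. This raises the question of how large $P$ can be before the test starts to fail.

### Stationarity of least squares fits

Yule–Walker fits are always stationary, because their Gram matrix is Toeplitz. The least squares Gram matrix differs from a Toeplitz matrix only through the two ends of the sample. Failure is thus an end effect. We show that its most likely cause is an oscillation that grows at the end of the sample, together with a matching distortion of the periodogram near one frequency.

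### Outline of the contributions

For Gaussian ARMA data and orders $P\to\infty$, $P=O(n/\log n)$, we compute the exponential cost of a failure. It is $\pi^2n/(4P)$ at a generic frequency and half of that at frequency zero. There are about $P$ distinguishable frequencies, which places the threshold at $(\pi^2/4)\,n/\log n$. The constant is the square of a right angle: the fitted polynomial is one coordinate of a vector that must turn through $\pi/2$ before a zero can appear.

Section 2 defines the problem, reviews earlier work and states the theorem. Section 3 analyzes white noise. Section 4 transfers the analysis to ARMA series and completes the proof. Section 5 lists what remains open.

## 2 Stationarity in Least Squares Autoregression

**Assumption 1** *The series is $X_t=\sigma\sum_{j\ge0}\Psi_jx_{t-j}$, where the $x_t$ are i.i.d. $\mathcal N(0,1)$ and $\sigma>0$. The function $\Psi(z)=\sum_j\Psi_jz^j$ is fixed, has $\Psi(0)=1$, and is analytic and zero-free on a neighborhood of the closed unit disc.*

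This covers every zero-mean, causal and invertible Gaussian ARMA model. The fit of order $p$ is the polynomial $a^X_p(z)=1-\sum_{j=1}^p\hat\varphi_jz^j$, where $\hat\varphi$ minimizes

$$\mathrm{RSS}(\varphi)=\sum_{t=1}^n\Big(X_t-\sum_{j=1}^p\varphi_jX_{t-j}\Big)^2. \tag{1}$$

All orders use the same $n$ equations, so orders up to $P$ need $n+P$ observations. The fit is *stationary* if $a_p^X$ has no zero in the closed unit disc. Without intercept, the conditional likelihood version of the problem in [6] is

$$\min_{\varphi\in\mathbb R^P,\ \sigma>0}\ n\log\sigma^2+\frac{\mathrm{RSS}(\varphi)}{\sigma^2}+\alpha\,\mathrm{ord}(\varphi)\qquad\text{subject to stationarity of }\varphi, \tag{2}$$

where $\alpha>0$ specifies the information criterion.

It has long been known that (1) does not guarantee stationarity [14]. The closest quantitative results known to us are the following.

- The consistency theorems of Berk [3] and of Hannan and Kavalieris [11] imply stationarity with probability tending to one for $p=o(n^{1/3})$ and $p=o(\sqrt{n/\log n})$, respectively.
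- Sample autocovariance matrices are consistent in operator norm for $p=o(n/\log n)$ [19]. This controls the Euclidean error of the coefficients, but does not by itself locate the zeros. For $p$ proportional to $n$, the smallest eigenvalue of the Gram matrix tends to zero [16].
- For $p=1$, the large deviations of the least squares estimator were found by Bercu, Gamboa and Rouault [2].

Stationarity can also be enforced by reparametrization, at the price of a non-convex objective; see [7].

**Theorem 1** *Under Assumption 1, the following hold as $n\to\infty$.*

*(a) Let $P\to\infty$ with $P=O(n/\log n)$. The probability that the fit of order $P$ is non-stationary, and the probability that some fit of order at most $P$ is non-stationary, are both*

$$\exp\left(-\min\left\{\frac{\pi^2n}{8P},\ \Big(\frac{\pi^2n}{4P}-\log P\Big)_+\right\}+o\Big(\frac nP\Big)\right).$$

*(b) If $0<c<\pi^2/4$, then with probability tending to one every fit of order at most $cn/\log n$ is stationary. If $\pi^2/4<c<c'$, then with probability tending to one every fit of order between $cn/\log n$ and $c'n/\log n$ has a zero in the open unit disc. Hence the first non-stationary order $p^*$ satisfies*

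$$\frac{p^*\log n}{n}\longrightarrow\frac{\pi^2}{4}\quad\text{in probability}.$$

*(c) If $P\sim cn/\log n$ with $c>\pi^2/4$, then the number of zeros of $a_P^X$ in the unit disc, open or closed, is $n^{1-\pi^2/(4c)+o(1)}$ in probability.*

For each $\sigma$, a minimizer of (2) without its constraint is one of $a_0^X,\dots,a_P^X$. So if $P\le cn/\log n$ with $c<\pi^2/4$, then with probability tending to one the constraint can be deleted for all $\alpha$ and $\sigma$ at once, and the rejection step of [6] is never executed.

## 3 The White Noise Case

Throughout this section $X=x$, $P\to\infty$ and $P=O(n/\log n)$. Put

$$M=n/P,\qquad\varepsilon=M^{-1/2}.$$

An estimate holds *with overwhelming probability* (w.o.p.) if, for every fixed $K$, it holds with probability at least $1-e^{-KM}$ for large $n$. The positive constants $C,c$, the $o(1)$ terms and the auxiliary parameters may depend on $K$. Since $M\ge c\log n$, polynomially many such estimates, with uniform constants, hold simultaneously.

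We identify a polynomial with its coefficient vector, so $e_j$ is $z^j$. The Euclidean and $\ell^1$ norms are $\|u\|$ and $\|u\|_1$, while $\|u\|_\infty$ is the maximum modulus on the unit circle. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $(u*x)_t=\sum_ju_jx_{t-j}$.

We use the following standard facts about a standard Gaussian vector $x$.

- An $L$-Lipschitz function exceeds its median by $Lt$ with probability at most $e^{-t^2/2}$ [4].
- $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\,|\nabla F|\,\|_{L^q}$ for $q\ge2$ (the Poincaré inequality) [17].
- The $L^2$ and $L^4$ norms of polynomials of bounded degree are comparable [12].
- $\Pr(|x^*Ax-\operatorname{tr}A|>t)\le C\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\})$ (Hanson–Wright) [18].

### 3.1 A recursion in the order

Define

$$G_{ij}=\frac1n\sum_{t=1}^nx_{t-i}x_{t-j},\qquad r_j=G_{0j},\qquad h_j=\frac{x_{n+1-j}}{\sqrt n},\qquad g_j=\frac{x_{1-j}}{\sqrt n},$$

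and let $\|u\|_G^2=u^*Gu$. For $i,j\ge1$,

$$G_{i-1,j-1}=G_{ij}+h_ih_j-g_ig_j. \tag{3}$$

Let $\Gamma_p$ be the block of $G$ on the indices $1,\dots,p$. Vectors are restricted to these indices when needed. With $k=(\zeta^j)_{j\ge1}$, set

$$a_p=1-\Gamma_p^{-1}r,\qquad b_p=\Gamma_p^{-1}h,$$

$$R_p=G_{00}-r^\top\Gamma_p^{-1}r,\qquad\ell_p=h^\top\Gamma_p^{-1}h,\qquad\Phi_p(\zeta)=k^*\Gamma_p^{-1}k.$$

Here $a_p$ is the fit, $R_p$ is its residual variance and $\ell_p$ is the leverage of the next forecast.

Let $q_1,q_2,\dots$ be the real polynomials obtained by orthonormalizing $z,z^2,\dots$ for $\|\cdot\|_G$. Put $W_p=(a_p,b_p)$ and $\kappa_p=(-r^\top q_p,\ h^\top q_p)$. Since $\Gamma_p^{-1}=\sum_{j\le p}q_jq_j^\top$, we have $W_0=(1,0)$ and

$$W_p=W_{p-1}+q_p\kappa_p,\qquad\Phi_p=\sum_{j\le p}|q_j|^2,\qquad G_{00}-R_p+\ell_p=\sum_{j\le p}|\kappa_j|^2. \tag{4}$$

The next lemma is a one-sided form of the Christoffel–Darboux formula for nearly Toeplitz matrices [9, 13].

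**Lemma 1** *Let $G$ be any real symmetric matrix satisfying (3). Suppose that $\Gamma_p$ and the block of $G$ on $0,\dots,p-1$ are positive definite. At every $\zeta\in\mathbb C$,*

$$\Phi_p-\frac{|b_p|^2}{1+\ell_p}\le|\zeta|^2\Big(\Phi_{p-1}+\frac{|a_{p-1}|^2}{R_{p-1}}\Big), \tag{5}$$

*with equality if $g=0$. Consequently, for $|\zeta|\le1$,*

$$|q_p|^2\le\frac{|a_{p-1}|^2}{R_{p-1}}+\frac{|b_p|^2}{1+\ell_p}, \tag{6}$$

*with equality if $g=0$ and $|\zeta|=1$.*

*Proof* By (3), the block on $0,\dots,p-1$ is at most $\Gamma_p+hh^\top$, with equality if $g=0$. Its inverse is thus at least $\Gamma_p^{-1}-b_pb_p^\top/(1+\ell_p)$. Evaluate both forms at $(\zeta,\dots,\zeta^p)$. This gives (5), because $a_{p-1}/\sqrt{R_{p-1}},q_1,\dots,q_{p-1}$ is an orthonormal basis of the polynomials of degree less than $p$. ∎

Informally, (4) and (6) say that $W_p(\zeta)$ turns by at most about $|\kappa_p|$ at step $p$. A zero of $a_P$ then requires $\sum|\kappa_p|^2$ to be at least about $\pi^2/(4P)$. However, all frequencies contribute to this sum, and for large $P$ it is far above that level. We must show that only the part near $\zeta$ matters.

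### 3.2 Concentration estimates

Let $\Delta=G-I$ on the indices $0,\dots,P+1$, and put $g'_j=g_{j+1}$ and $h'_j=h_{j+1}$. A *noise vector* is the restriction to $1,\dots,p$, for some $p\le P$, of $g,g',h,h'$ or a column of $\Delta$. In particular, $r$ is a noise vector.

Directly from the definition,

$$|\operatorname{Cov}(\Delta_{ij},\Delta_{i'j'})|\le\frac2n\,\mathbf 1\{|i-j|=|i'-j'|\}. \tag{7}$$

Linear and quadratic terms are uncorrelated. So noise vectors are centered, and the cross-covariance matrix of any two has at most two nonzero entries in each row and column, each of modulus at most $2/n$.

**Lemma 2** *The following hold w.o.p.*

*(a) $cI\preceq G\preceq CI$ on the indices $0,\dots,P+1$.*

*(b) For a noise vector $y$, a deterministic matrix $A$ and deterministic vectors $u,v$,*

$$\|Ay\|\le C\Big(\frac{\|A\|_F}{\sqrt n}+\frac{\|A\|}{\sqrt P}\Big),\qquad\|\Delta u\|\le C\Big(\varepsilon\|u\|+\frac{\|u\|_1}{\sqrt P}\Big),\qquad|v^\top\Delta u|\le C\frac{\|v\|\,\|u\|_1}{\sqrt P}.$$

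*Proof* Let $\Lambda(x)$ be the least number such that $\|u*(\mathbf 1_Jx)\|\le\Lambda\sqrt n\|u\|$ for all intervals $J\subset[-P,n]$ and all $u$ of degree at most $3P$. It is a norm in $x$.

Cover the circle by $O(P)$ arcs $I$ of length $1/P$. For any positive measure $\mu$, the large sieve inequality [15] gives

$$\int|u|^2d\mu\le CP\|u\|^2\max_I\mu(I)\le C\|u\|^2\max_I\int|D_I|^2d\mu,$$

where $D_I$ is the Dirichlet kernel with $P$ terms and unit norm, centered on $I$. The function $\|D_I*(\mathbf 1_Jx)\|$ has mean $O(\sqrt n)$ and is $\sqrt P$-Lipschitz. Hence $\Pr(\Lambda>C+t)\le n^Ce^{-ct^2M}$. Thus $\Lambda\le C$ w.o.p., and $\mathbb E\Lambda^4\le C$.

(a) The upper bound follows from $\Lambda\le C$. For the lower bound, put $N(s)^2=n^{-1}\sum_{t=P+1}^n|(s*x)_t|^2$ for $\deg s\le2P+1$. If $\|s\|=1$, then $nN(s)^2$ is a nonnegative quadratic form in $x$ with trace $n-P$ and norm at most $3P$. By concavity of the logarithm,

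$$\mathbb E\,e^{-\lambda nN(s)^2}\le(1+6\lambda P)^{-(n-P)/(6P)}.$$

For $0<\tau<1$, the choice $\lambda=1/(\tau^2P)$ gives $\Pr(N(s)\le2\tau)\le e^{4M}(\tau^2/6)^{M/7}$.

Fix an integer $m$, and let $\omega$ run over $2P$ equally spaced frequencies. Let $S'_\omega$ consist of the $s$ for which $e^{-ij\omega}s_j$ is constant on consecutive blocks of length $\lceil P/m\rceil$. Its dimension is $O(m)$, so its unit sphere has nets of size bounded independently of $n$. It follows that w.o.p. $N(s)\ge\tau\|s\|$ on every $S'_\omega$, with $\tau$ *independent of $m$*.

Take a triangular window $F$ of degree at most $P$, with $\|F\|=1$ and $\|(1-z)F\|\le C/P$. Put $F_\omega(z)=F(e^{i\omega}z)$. For $\deg u\le P+1$, Parseval's identity gives the following for averages over $\omega$:

$$\operatorname{avg}\|F_\omega u\|^2=\|u\|^2,\qquad\operatorname{avg}N(F_\omega u)^2\le\|u\|_G^2,\qquad\operatorname{avg}\|(1-e^{i\omega}z)F_\omega u\|^2\le\frac{C\|u\|^2}{P^2}.$$

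Summing increments within blocks, the last bound gives $\operatorname{avg}\operatorname{dist}(F_\omega u,S'_\omega)^2\le C\|u\|^2/m^2$. Therefore $\|u\|_G\ge(\tau-C/m)\|u\|$, and we take $m$ large.

(b) Differentiating $G_{ij}$ shows that the Jacobian of a noise vector, or of a full column of $\Delta$, has norm at most $(1+2\Lambda)/\sqrt n$. On the convex set $\{\Lambda\le C\}$, the three quantities are thus Lipschitz, with constants $C/\sqrt n$ times $\|A\|$, $\|u\|_1$ and $\|v\|\|u\|_1$. By (7), their root mean squares are at most $C\|A\|_F/\sqrt n$, $C\varepsilon\|u\|$ and $C\|v\|\|u\|_1/\sqrt n$. Apply Gaussian concentration to Lipschitz extensions, with $t$ of order $\sqrt M$. ∎

In particular, w.o.p. and uniformly in $p\le P$,

$$\|a_p-1\|\le C(\varepsilon+P^{-1/2}),\qquad R_p=1+o(1). \tag{8}$$

### 3.3 Localization in frequency

Split the positive lags into consecutive blocks of length $\lceil P/m\rceil$. Let $S=S_{\omega,p}$ be the span of the vectors $P^{-1}(e^{ij\omega}\mathbf 1_J(j))_j$, over the blocks $J\subset[1,p]$. If $U$ has these vectors as columns, put

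$$\Gamma_S^{-1}=U(U^*\Gamma_pU)^{-1}U^*.$$

This describes a regression on at most $m$ variables. Define the cell

$$\mathcal D_\omega(\rho)=\{\zeta:\ |\zeta|\le1,\ |\zeta-e^{i\omega}|\le\rho/P\}.$$

We write $o_m(1)$ for an error that vanishes when first $n\to\infty$ and then $m\to\infty$. Frequencies range over a deterministic set of polynomial size.

**Proposition 1** *The following hold w.o.p., uniformly in $p\le P$.*

*(a) $\|a_p\|_\infty+\|b_p\|_\infty\le C$, and $\|\Gamma_p^{-1}v\|_\infty\le C\|v\|_1$ for all $v$.*

*(b) There is a constant $\rho_0$ such that $|a_p(\zeta)-1|\le1/2$ for $|\zeta|\le1-\rho_0/P$.*

*(c) For fixed $\rho$, uniformly in $\omega$ and $\zeta\in\mathcal D_\omega(\rho)$,*

$$W_p(\zeta)=\big(1-r^\top\Gamma_S^{-1}k,\ h^\top\Gamma_S^{-1}k\big)+o_m(1),\qquad\Phi_p(\zeta)=k^*\Gamma_S^{-1}k+o_m(1)P.$$

*Proof* Write $\Gamma=\Gamma_p$, and let $\Delta$ stand for its block $\Gamma-I$.

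*Step 1: a differential equation.* Let $Z$ be the shift on $\mathbb C^p$, with $Ze_j=e_{j+1}$ and $Ze_p=0$. Let $s$ be the noise vector $(G_{j,p+1})_j$. By (3),

$$\Gamma Z-Z\Gamma=BD^\top,\qquad B=[e_1,s,g,h],\qquad D=[r,-e_p,g',-h'].$$

For $|w|\le1-1/P$, put

$$d=\frac1{1-|w|},\qquad\mathcal R=(I-wZ)^{-1},\qquad\varepsilon_d=\varepsilon+\sqrt{d/P}.$$

We have $\|\mathcal R\|\le d$. The rows and columns of $\mathcal R$ have $\ell^1$ norm at most $d$ and Euclidean norm at most $\sqrt d$. For a noise vector $y$ and $e,e'\in\{e_1,e_p\}$, Lemma 2 gives

$$\|\mathcal Ry\|+\|\Delta\mathcal Re\|\le C\sqrt d\,\varepsilon_d,\qquad|e^\top\mathcal R^2y|+|e^\top\mathcal R\Delta\mathcal Re'|\le Cd\sqrt{d/P}. \tag{9}$$

The same holds for $\mathcal R^\top$. A grid of polynomial size makes these bounds, and those of Step 2, uniform in $w$.

The commutator formula gives

$$\Gamma\mathcal R-\mathcal R\Gamma=w\mathcal RBD^\top\mathcal R,\qquad\|\Gamma\mathcal R-\mathcal R\Gamma\|\le Cd\,\varepsilon_d. \tag{10}$$

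The bound holds because each of the four terms of $BD^\top$ contains a noise vector.

Set $u=\Gamma^{-1}y$ and $\nu(w)=wD^\top\mathcal Ru\in\mathbb C^4$. By (10) and $(w\mathcal R)'=\mathcal R^2$,

$$\mathcal Ru=\Gamma^{-1}\mathcal R(y+B\nu),\qquad\nu'=D^\top\mathcal R\Gamma^{-1}\mathcal R(y+B\nu),\qquad\nu(0)=0. \tag{11}$$

To bound the entries of $D^\top\mathcal R\Gamma^{-1}\mathcal R[y,B]$, use

$$\Gamma^{-1}=I-\Delta\Gamma^{-1}=I-\Delta+\Delta\Gamma^{-1}\Delta,$$

expanding once for each of $e_1,e_p$ that occurs. By (9), each entry is $O\big(d(\varepsilon^2+\sqrt{d/P})\big)$, apart from an additional term $-pw^{p-1}$ in the entry pairing $e_p$ with $e_1$.

Integrate along a radius, on which $\log d$ grows at rate $d$. The modulus of the additional term has integral at most one, and $\varepsilon^2\log P=O(1)$. Gronwall's inequality yields

$$|\nu(w)|\le C\int_{[0,w]}|D^\top\mathcal R\Gamma^{-1}\mathcal Ry|\le C\big(\varepsilon^2\log P+\sqrt{d/P}\big)\le C. \tag{12}$$

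*Step 2: an improvement for $y\in\{r,h\}$.* We claim that

$$|\nu(w)|\le C\sqrt{d/P}+o(1). \tag{13}$$

If $M\ge\log^2n$, this follows from (12). So assume $M<\log^2n$. Expanding $\Gamma^{-1}$ once more bounds the integrand in (12) by

$$C\Big(d\sqrt{d/P}+\max_v|F_1|+|F_2|+\sqrt d\,\varepsilon_dF_3\Big),$$

where $v\in\{r,g',h'\}$ and

$$F_1=v^\top\mathcal R^2y,\qquad F_2=e_p^\top\mathcal R\Delta\mathcal Ry,\qquad F_3=\|\Delta\mathcal Ry\|.$$

We first bound the means. We have $\sum_{i,j}|\operatorname{Cov}(v_i,y_j)|\le C\varepsilon^2$, and the modulus of each entry of $\mathcal R^2$ has radial integral at most one. Thus $\int|\mathbb EF_1|\le C\varepsilon^2$.

The mean $\mu_l$ of $(\Delta\mathcal Ry)_l$ is zero for $y=h$. For $y=r$, it is a sum of terms $w^{i-j}\operatorname{Cov}(\Delta_{li},r_j)$ with $i\ge j$, and by (7) only $i=l\pm j$ contribute. Hence $|\mu_l|\le2\varepsilon^2|w|^l+2d/n$. It follows that

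$$|\mathbb EF_2|\le2\varepsilon^2p|w|^p+2d^2/n,\qquad\int|\mathbb EF_2|\le C\varepsilon^2,\qquad\sum_l|\mu_l|^2\le C\varepsilon^4d.$$

The Poincaré inequality, $\mathbb E\Lambda^4\le C$ and moment comparison give

$$\operatorname{Var}\big((\Delta\mathcal Ry)_l\big)\le\frac Cn\,\mathbb E\Big[(1+\Lambda)^2\big(\|\mathcal Ry\|^2+\|\mathcal R^\top\Delta e_l\|^2\big)\Big]\le\frac{CPd}{n^2}.$$

Summing over $l$, we obtain $\mathbb EF_3\le C\varepsilon^2\sqrt d$.

We next bound the fluctuations. Let $\Lambda'=1+n^{-1/2}\max_J\|\mathbf 1_Jx\|_\infty$, over intervals $J\subset[-P,n]$. Then $\|\Lambda'\|_{L^q}\le C\sqrt q$ for $q\ge\log n$. Write $\lesssim$ for an inequality up to a fixed power of $\Lambda'\log n$.

Restricting coefficients to an interval multiplies $\|\cdot\|_\infty$ by at most $C\log n$. Hence $\|\Delta\|\lesssim1$, and every noise vector satisfies

$$\|y\|_\infty\lesssim1,\qquad\|\mathcal Ry\|_\infty\lesssim d,\qquad\|\mathcal Ry\|\lesssim\sqrt d,\qquad\|\mathcal R^2y\|\lesssim d^{3/2},$$

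and likewise with $\mathcal R^\top$. For a fixed vector $f$, the Jacobian of $x\mapsto\Delta f$ has norm $\lesssim\|f\|_\infty/\sqrt n$. The product rule now gives

$$|\nabla F_1|+|\nabla F_2|+\sqrt d\,|\nabla F_3|\lesssim d^{3/2}/\sqrt n.$$

Apply the Poincaré inequality with $q$ a large multiple of $M$. W.o.p., $F_1$, $F_2$ and $\sqrt dF_3$ are within $C(\log n)^{C_1}d\sqrt{d/P}$ of their means, with $C_1$ absolute.

For $d\le P/(\log n)^{2C_1+6}$ this deviation is at most $Cd\varepsilon^3$. That part of the radius therefore contributes $O(\varepsilon^2+\varepsilon^3\log n)=o(1)$ to the integral in (12). By the bound of Step 1, the rest contributes $O(\varepsilon^2\log\log n+\sqrt{d/P})$. This proves (13).

*Step 3: evaluation at $\zeta$.* We have $k^\top(I-wZ)=(1-w\zeta)k^\top+w\zeta^{p+1}e_p^\top$. Applying this to $\mathcal Ru$ and using (11),

$$u(\zeta)=(1-w\zeta)\,k^\top\Gamma^{-1}\mathcal R(y+B\nu)-\zeta^{p+1}\nu_2.$$

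Put $\lambda=|1-w\zeta|\,\|k\|\sqrt d\,\varepsilon_d$. For $|\zeta|\le1$ we have $|(1-w\zeta)k^\top\mathcal Re_1|\le2$, so (9) gives

$$u(\zeta)=(1-w\zeta)\,k^\top\Gamma^{-1}\mathcal Ry+O\big((1+\lambda)|\nu|\big), \tag{14}$$

where the first term is $O(\lambda)$.

(a) For $|\zeta|=1$ take $w=(1-1/P)\bar\zeta$, so that $\lambda\le2$. Then $\|\Gamma^{-1}y\|_\infty\le C$ for every noise vector $y$. The second assertion follows from $\Gamma^{-1}e_j=e_j-\Gamma^{-1}\Delta e_j$.

(b) Take $w=\bar\zeta$, so that $\lambda\le2\varepsilon_d$. By (13), $|a_p(\zeta)-1|\le C\rho_0^{-1/2}+o(1)$.

(c) Take $d=P/\sqrt m$ and $w=(1-1/d)e^{-i\omega}$. Put $A=\bar{\mathcal R}/d$, which is a contraction, and $v=\Gamma^{-1}k$. For large $n$, we have $\lambda\le C$ and $\|\bar Ay\|\le C/\sqrt P$, with $C$ independent of $m$. Also $d(1-w\zeta)=1+o_m(1)$. By (13) and (14), for $y\in\{r,h\}$,

$$u(\zeta)=v^\top\bar Ay+o_m(1). \tag{15}$$

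The identity $(I-\bar wZ)k=(1-\bar w/\zeta)k+\bar we_1$ gives $\|Ak-k\|=o_m(1)\sqrt P$. By (10), the same bound holds for $\|Av-v\|$. It also holds for $\|A^*v-v\|$, since $\|A^*v-v\|^2\le2\|v\|\|Av-v\|$ for a contraction.

The vector $f=Av$ satisfies $\|(I-e^{i\omega}Z)f\|\le2\|v\|/d$ and $|f_j|\le\|v\|/\sqrt d$. Use the first bound on complete blocks, and the second on the last incomplete block. This gives $\operatorname{dist}(v,S)=o_m(1)\sqrt P$.

Now $v_S=\Gamma_S^{-1}k$ is the $\Gamma$-orthogonal projection of $v$ on $S$. Therefore $\|v-v_S\|=o_m(1)\sqrt P$, which proves the assertion on $\Phi_p$. It also turns (15) into

$$u(\zeta)=(A^*v_S)^\top y+o_m(1).$$

Finally, $v_S-A^*v_S$ has norm $o_m(1)\sqrt P$, and it lies in the deterministic space $(I-A^*)S$ of dimension at most $m$. By Lemma 2(b), the projection of $y$ on this space has norm at most $C/\sqrt P$ for large $n$. Hence $u(\zeta)=v_S^\top y+o_m(1)$. ∎

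### 3.4 The cost of a zero

Define the *local energy*

$$\mathcal E_{\omega,p}=P\big(r^\top\Gamma_S^{-1}r+h^\top\Gamma_S^{-1}h\big),\qquad S=S_{\omega,p}.$$

It is nondecreasing in $p$. Write $\mathcal E_\omega=\mathcal E_{\omega,P}$.

**Proposition 2**

*(a) Fix $0<E<\pi^2/4$ and $\rho>0$. If $m$ is large enough, then w.o.p. every $\omega$ with $\mathcal E_\omega\le E$ satisfies*

$$|a_p(\zeta)|\ge\tfrac12e^{-\sqrt E}\cos\sqrt E\qquad\text{for all }p\le P,\ \zeta\in\mathcal D_\omega(\rho).$$

*(b) For fixed $m$ and $E>0$, uniformly in $\omega$, we have $\Pr(\mathcal E_\omega>E)\le e^{-(E/2-o(1))M}$. If $\operatorname{dist}(\omega,\pi\mathbb Z)\ge M/P$, the bound improves to $e^{-(E-o(1))M}$.*

*Proof* (a) For $S\subset S'$, the matrix $\Gamma_{S'}^{-1}-\Gamma_S^{-1}$ is positive semidefinite. Cauchy–Schwarz and Proposition 1(c) give, for $p<p'$,

$$|W_{p'}(\zeta)-W_p(\zeta)|^2\le(\mathcal E_{\omega,p'}-\mathcal E_{\omega,p})\,\frac{\Phi_{p'}(\zeta)-\Phi_p(\zeta)}P+o_m(1).$$

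Put $W(s)=W_{\lfloor sP\rfloor}(\zeta)$ and $\mathcal E(s)=\mathcal E_{\omega,\lfloor sP\rfloor}$. By (6), (8) and the boundedness of $W$,

$$|W(s')-W(s)|^2\le(\mathcal E(s')-\mathcal E(s))\int_s^{s'}|W|^2+o_m(1). \tag{16}$$

Suppose the claim fails on the event where these estimates hold. Choose counterexamples with $m,n\to\infty$ and with the error in (16) tending to zero. The functions $W$ are bounded and asymptotically equicontinuous, and the functions $\mathcal E$ are bounded and monotone. Along a subsequence they converge, uniformly and pointwise respectively.

The limits satisfy (16) without error. So the limit $W$ is absolutely continuous, with $|W'|\le\sqrt{\mathcal E'}\,|W|$ almost everywhere, and $\int_0^1\sqrt{\mathcal E'}\le\sqrt E$. Thus $|W|\ge e^{-\sqrt E}$, and $W/|W|$ stays within spherical distance $\sqrt E<\pi/2$ of $(1,0)$. The first coordinate of $W$ therefore has modulus at least $e^{-\sqrt E}\cos\sqrt E$, a contradiction.

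(b) With $\Gamma=\Gamma_P$, the number $\mathcal E_\omega/P$ is the maximum over $\alpha,\beta\in S_{\omega,P}$ of

$$Q(\alpha,\beta)=-2\operatorname{Re}\alpha^*r-\alpha^*\Gamma\alpha+2\operatorname{Re}\beta^*h-\beta^*\Gamma\beta.$$

By Lemma 2, the maximizers have norm at most $C/\sqrt P$ w.o.p. To pass to real vectors, note that

$$Q(\operatorname{Re}\alpha,\operatorname{Re}\beta)\ge Q(\alpha,\beta),\qquad Q(2\operatorname{Re}\alpha,2\operatorname{Re}\beta)=2Q(\alpha,\beta)-2\operatorname{Re}(\alpha^\top\Gamma\alpha+\beta^\top\Gamma\beta).$$

If $\operatorname{dist}(\omega,\pi\mathbb Z)\ge M/P$, the last term is $o(1/P)$. To see this, define $A$ as in the preceding proof, but with $d=P/\sqrt M$. Since $d$ is negligible compared with the block length, $A\alpha$ and $A^*\alpha$ are within $o(\|\alpha\|)$ of $\alpha$. By (10),

$$\alpha^\top\Gamma\alpha=\alpha^\top\bar AA\Gamma\alpha+o(\|\alpha\|^2),\qquad\|\bar AA\|\le\max_{|z|=1}\frac{d^{-2}}{|1-wz||1-\bar wz|}\le\frac C{\sqrt M}.$$

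The same applies to $\beta$.

The real vectors lie in a deterministic ball of radius $C/\sqrt P$ and bounded dimension. On this ball, $Q$ is w.o.p. $C/\sqrt P$-Lipschitz. By a net argument and Markov's inequality, it suffices to prove

$$\mathbb E\,e^{\theta nQ(\alpha,\beta)/2}\le e^{o(M)} \tag{17}$$

for each fixed $\theta\in(0,1)$, uniformly over deterministic real $\alpha,\beta$ of norm at most $C/\sqrt P$.

Put $\xi=\alpha*x$ and $\eta=\beta*x$. Then

$$nQ=2\sqrt n\,\eta_{n+1}-\sum_{t=1}^n(2x_t\xi_t+\xi_t^2+\eta_t^2).$$

Let $H_t$ be the matrix of the quadratic form

$$\sum_{j=1-P}^tx_j^2+\theta\sum_{j=1}^t(2x_j\xi_j+\xi_j^2+\eta_j^2).$$

It has bandwidth $P$. Since $\|\alpha\|_1,\|\beta\|_1\le C$, its spectrum lies in $[1-\theta,C]$. Let $v_t$ be the variance of $\eta_{t+1}$ under $\mathcal N(0,H_t^{-1})$, so that $v_t\le C/P$. The expectation in (17) equals

$$(\det H_n)^{-1/2}\exp(\theta^2nv_n/2).$$

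Passing from $t$ to $t+1$ adds

$$(x_{t+1}+\theta\xi_{t+1})^2+\theta(1-\theta)\xi_{t+1}^2+\theta\eta_{t+1}^2$$

to the form. Hence $\det H_{t+1}\ge(1+\theta v_t)\det H_t$, with $\det H_0=1$. This is a discrete version of Duncan's relation between information and filtering error [8].

Read backwards from the last coordinate, $H_t$ and $H_n$ agree on $t$ coordinates. As in [5], approximate $1/\lambda$ on $[1-\theta,C]$ by a polynomial of degree about $t/(2P)$. This gives $|v_t-v_n|\le CP^{-1}e^{-ct/P}$. Consequently

$$\log\det H_n\ge\theta nv_n-C-CM/P,$$

which proves (17). ∎

### 3.5 Attaining the cost

We construct a Gram matrix for which $W$ turns at the greatest possible speed. The construction is an inverse lattice parametrization in the spirit of [13]. Identity (19) is a Szegő-type sum rule; see [10] for the relation between such rules and large deviations.

*Example 1* Fix $\vartheta\in(\pi/2,\pi)$, and let $P_0\le P$ with $P_0/P$ bounded below. We build an infinite real matrix $G^\circ$ satisfying (3), with $g=0$ and $G^\circ_{00}=1$. Within this example, the notation of Section 3.1 refers to $G^\circ$.

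*The coefficients $\kappa_p$ can be prescribed.* Suppose that the block $G'$ on $0,\dots,p-1$ has been built and is positive definite, and that $W_{p-1}(1)\ne0$. We choose $h_p$ and then $r_p$.

The number $\lambda=h^\top G'^{-1}h$ is a convex quadratic function of $h_p$, with minimum $\ell_{p-1}/(1+\ell_{p-1})<1$. On the interval where $\lambda<1$, the matrix $\Gamma_p=G'-hh^\top$ is positive definite and $\ell_p=\lambda/(1-\lambda)$. By equality in (6), $q_p(1)$ never vanishes there, so we normalize it to be positive.

The square of the smooth function $h^\top q_p$ is $\ell_p-\ell_{p-1}$. This has one double zero and diverges at both endpoints. Therefore $h^\top q_p$ takes every real value. Then $r_p$ can be chosen to give any value of $r^\top q_p$, and positivity is preserved as long as $R_p>0$.

*The choice.* For $p\le P_0$, let $\kappa_p$ have length $\vartheta/P_0$ and be perpendicular to $W_{p-1}(1)$, counterclockwise. For $p>P_0$, let $\kappa_p=0$.

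By (4), $R_p$ and $1+\ell_p$ are $1+O(1/P)$. Equality in (6) then gives $|q_p|=(1+O(1/P))|W_{p-1}|$ on the circle. Hence $|W_p|$ and $|q_p|$ lie between $c$ and $C$ there. At $\zeta=1$, each of the first $P_0$ steps rotates $W$ by $\vartheta/P_0+O(P^{-2})$ and multiplies its length by $1+O(P^{-2})$. All orders $p\ge P_0$ thus have the same polynomial $a^\circ$, and

$$\|a^\circ\|_\infty\le C,\qquad a^\circ(1)=\cos\vartheta+o(1)<0. \tag{18}$$

*Realization as a spectrum plus a transient.* Iterating (3) gives $\|h\|\le1$ and

$$G^\circ_{ij}=\int z^{i-j}d\mu+\sum_{t\ge1}h_{i+t}h_{j+t},$$

where the positive measure $\mu$ represents the Toeplitz matrix $\lim_lG^\circ_{i+l,j+l}$.

Let $q=q_{P_0+1}$. Subtracting consecutive equalities in (5) gives $q_{P_0+1+l}=z^lq$. Letting $l\to\infty$ in the orthogonality relations, we obtain

$$\int|q|^2z^jd\mu=\mathbf 1\{j=0\},\qquad\int qz^{-j}d\mu=0\quad\text{for all integers }j\le P_0.$$

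So $\mu$ has density $f=|q|^{-2}\in[c,C]$ with respect to normalized arc length. The second relation says that the reciprocal of $q^\sharp(z)=z^{P_0+1}q(1/z)$ has no negative Fourier coefficients, so $q^\sharp$ has no zeros in the disc. By the mean value property and (3),

$$\exp\int\log f=q^\sharp(0)^{-2}=\frac{\det\Gamma_{P_0+1}}{\det\Gamma_{P_0}}=\frac{R_{P_0}}{1+\ell_{P_0}}.$$

Since $\int f+\|h\|^2=1$, it follows that

$$\|h\|^2+\int(f-1-\log f)=\log\frac{1+\ell_{P_0}}{R_{P_0}}=\frac{\vartheta^2+o(1)}{P_0}. \tag{19}$$

The relations $h^\top q_p=0$ for $p>P_0$ say that $q^\sharp(z)h(z)$ is a polynomial of degree at most $P_0$. By Bernstein's inequality, $|q^\sharp|\ge c$ for $1\le|z|\le1+c/P$. Parseval's identity on the outer circle yields

$$\sum_{j>n}h_j^2\le Ce^{-cM}/P. \tag{20}$$

Finally, (19) gives $\|h\|^2+\int(f-1)^2\le C/P$. So on the indices $0,\dots,P+1$ we have $cI\preceq G^\circ\preceq CI$, and each column of $G^\circ-I$ has norm at most $C/\sqrt P$. In particular $\|a^\circ-1\|\le C/\sqrt P$. The estimates of Lemma 2 hold for $G^\circ$ with the terms in $\varepsilon$ and $n^{-1/2}$ deleted. Steps 1 and 3 of the proof of Proposition 1 therefore apply with $\varepsilon=0$, and its conclusions hold for $G^\circ$.

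We return to the random matrix $G$. Given $\rho,\delta>0$, call a frequency $\omega$ *matching* if

$$|a_p(e^{i\omega}\zeta)-a^\circ(\zeta)|\le\delta\qquad\text{for all }P_0\le p\le P,\ \zeta\in\mathcal D_0(\rho).$$

**Proposition 3** *In the setting of Example 1, fix $\rho,\delta>0$.*

*(a) The frequency $0$ is matching with probability at least $\exp(-(\vartheta^2/2+o(1))n/P_0)$.*

*(b) Suppose $M=O(\log n)$. There are at least $cP/M^2$ frequencies, at mutual distances at least $M^2/P$, and independent events indexed by them, with the following properties. Each event has probability at least $\exp(-(\vartheta^2+o(1))n/P_0)$. W.o.p., every frequency whose event occurs is matching.*

*Proof* Let $\Theta_\omega$ be the finite array of numbers $Pu^*\Delta v$, where $u$ is one of the basis vectors of $S_{\omega,P}$, and $v$ is such a vector or $e_0$. Let $\Theta^\circ$ be the same array for $G^\circ$ at frequency $0$.

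The approximation of $a_p(e^{i\omega}\zeta)$ in Proposition 1(c) depends on the data and on $\omega$ only through $\Theta_\omega$. For fixed $m$, it is uniformly continuous near $\Theta^\circ$. Apply that proposition to both $G$ and $G^\circ$. For large fixed $m$ and small $\delta'$, w.o.p. every $\omega$ with $|\Theta_\omega-\Theta^\circ|\le3\delta'$ is matching.

(a) Let $N=n+P+1$. Let $\mathbb Q$ be the Gaussian law of $x_{-P},\dots,x_n$ with stationary covariance of spectral density $f$ and means $\mathbb E_{\mathbb Q}x_{n+1-j}=\sqrt n\,h_j$. Here $f$ and $h$ come from Example 1.

By (20), $\mathbb E_{\mathbb Q}\Theta_0=\Theta^\circ+o(1)$. Each entry has variance $O(1/M)$, because $f\le C$, $\|u\|_1,\|v\|_1\le1$ and $\|u\|^2+\|h\|^2\le C/P$. So the event $\mathcal F=\{|\Theta_0-\Theta^\circ|\le\delta'\}$ satisfies $\mathbb Q(\mathcal F)\to1$.

A Toeplitz determinant of size $N$ and symbol $f$ is at least $\exp(N\int\log f)$. By (19), the Kullback–Leibler divergence of $\mathbb Q$ from white noise is therefore at most $(\vartheta^2/2+o(1))n/P_0$. The entropy inequality

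$$\log\Pr(\mathcal F)\ge-\frac{\mathrm{KL}+\log2}{\mathbb Q(\mathcal F)}$$

proves (a), on taking $K$ large.

(b) Repeat the argument for standard complex white noise, with the Hermitian Gram matrix. The divergence doubles, so $\mathcal F$ then has probability at least $\exp(-(\vartheta^2+o(1))n/P_0)$.

For real or complex data, an entry of $\Theta_\omega$ is

$$M^{-1}(x^*Ax-\operatorname{tr}A),\qquad A=C_u^*\mathbf 1_{[1,n]}C_v,$$

where $C_u$ is circular convolution by $u$ on $\mathbb Z/N\mathbb Z$. For a basis vector $u$, the multiplier of $C_u$ at frequency $\omega'$ is at most $C/(1+P|\omega'-\omega|)$ in modulus.

Let $\Pi_1$ and $\Pi_2$ project on the Fourier modes within $M/P$ and $M^2/P$ of $\omega$. Then

$$\|(I-\Pi_1)C_u\|\le C/M,\qquad\|(I-\Pi_1)C_u\|_F\le C,\qquad\|\Pi_1\mathbf 1_{[1,n]}(I-\Pi_2)\|_F^2\le C/M.$$

For the last bound, the matrix entry between modes at distance $j$ is $O(1/j)$. There are $O(M^2)$ inner modes, and the gap consists of at least $cM^3$ modes.

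Define $\tilde\Theta_\omega$ by replacing $A$ with $\Pi_1A\Pi_2$. The difference of these matrices has operator norm $o(1)$ and Frobenius norm $O(1)$. By Hanson–Wright, $|\tilde\Theta_\omega-\Theta_\omega|\le\delta'$ w.o.p.

For real data, choose Fourier frequencies in $[\pi/4,3\pi/4]$ with spacing about $3M^2/P$. Their arrays $\tilde\Theta_\omega$ depend on disjoint sets of independent standard complex Gaussian Fourier coefficients. Each has the law of $\tilde\Theta_0$ for complex white noise. The events $\{|\tilde\Theta_\omega-\Theta^\circ|\le2\delta'\}$ therefore have the required properties. ∎

## 4 Application to ARMA Time Series

Let Assumption 1 hold. Fits are scale invariant, so take $\sigma=1$. Let $L=\lceil C_2\log P\rceil$, with $C_2$ large in terms of $\Psi$. We apply Section 3 to the innovations $x$, with maximal order $P+L\sim P$, and continue to write $a_p$ for their fits.

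**Lemma 3** *W.o.p., $\|\Psi a_p^X-a_{p+L}\|_\infty=o(1)$ uniformly in $L\le p\le P$, and all fits $a_p^X$ with $p<L$ are stationary.*

*Proof* W.o.p., $G_{jj}\le4(1+j)$ for all $j\ge0$. Call a power series $u$ *negligible* if $\sum_j(1+j)|u_j|\le CP^{-3}$. Both $\|u\|_G$ and $\|u\|_\infty$ are then $O(P^{-3})$.

Let $p\ge L$. The series $F=\Psi a_p^X$ minimizes $\|\Psi u\|_G$ over polynomials $u$ of degree at most $p$ with $u(0)=1$. In particular $\|F\|_G\le C$.

Let $\tilde F$ be its truncation at degree $p+L$. The coefficients of $\Psi$ and $1/\Psi$ decay exponentially, so $F-\tilde F$ is $\|a_p^X\|$ times a negligible series. By Lemma 2(a),

$$\|a_p^X\|\le C\|F\|\le C+CP^{-3}\|a_p^X\|.$$

Thus $\|a_p^X\|\le C$, and $F-\tilde F$ is negligible.

Let $\Psi^-_L$ be the truncation of $1/\Psi$ at degree $L$. If $\deg u\le p-L$ and $\|u\|\le C$, then $u\Psi^-_L$ has degree at most $p$, and $\Psi u\Psi^-_L-u$ is negligible. Taking $u=z^j$ in the normal equations gives

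$$|(G\tilde F)_j|\le CP^{-3},\qquad1\le j\le p-L. \tag{21}$$

Next, write $a=a_{p+L}$, and let $\Pi$ project on its last $2L$ coefficients. Taking $u=a-\Pi a$ as a competitor gives

$$\|\tilde F\|_G^2\le\|a\|_G^2+\|\Pi a\|_G^2+CP^{-3}.$$

By Pythagoras' theorem, $\|\tilde F-a\|^2\le C(\|\Pi a\|^2+P^{-3})$.

The normal equations for $a$ give $\Pi a=-\Pi r-\Pi\Delta(a-1)$. Lemma 2(b), applied to a net of size $5^{2L}=P^{O(1)}$, gives $\|\Delta\Pi\|\le C(\varepsilon+\sqrt{L/P})$. Together with (8) and the bound on $\|\Pi r\|$ from the same lemma, this yields

$$\|\Pi a\|\le C(\varepsilon^2+\sqrt{L/P}).$$

The entries of $\Gamma_{p+L}(\tilde F-a)$ are $(G\tilde F)_j$. Use (21) on the first $p-L$ of them, and Cauchy–Schwarz on the others:

$$\|\Gamma_{p+L}(\tilde F-a)\|_1\le CP^{-2}+C\sqrt L\,\big(\varepsilon^2+\sqrt{L/P}\big)=o(1).$$

Proposition 1(a) now proves the first assertion.

For $p<L$, Hanson–Wright shows that the Gram matrix of $X$ is w.o.p. within $C/\sqrt P$ of its mean, entry by entry. So $a_p^X$ is within $CL^2/\sqrt P$, in $\ell^1$, of the population prediction polynomial of order $p$. These polynomials have no zeros in the closed disc, and they converge uniformly there to $1/\Psi$ [1]. They are thus uniformly bounded away from zero. ∎

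*Proof of Theorem 1* We first exclude zeros, and then produce them.

*Upper bounds.* Fix $0<E<\pi^2/4$. By Proposition 1(b) and Lemma 3, w.o.p. every zero of a fit in the closed disc lies in a cell $\mathcal D_\omega(\rho)$. Here $\rho$ is a constant and $\omega$ ranges over $P$ equally spaced frequencies. By Proposition 2(a) and Lemma 3, that cell has $\mathcal E_\omega>E$.

Only $O(M)$ of these frequencies are within $M/P$ of $\pi\mathbb Z$. By Proposition 2(b), the probability that some fit of order at most $P$ is non-stationary is at most

$$CMe^{-(E/2-o(1))M}+Pe^{-(E-o(1))M}+e^{-KM}.$$

Take $K=3$ and let $E\uparrow\pi^2/4$. This proves the upper bound in (a) and the first assertion of (b).

For (c), note that $\|a_P^X\|_\infty\le C$ w.o.p. Since its degree is at most $P$, the polynomial $a_P^X$ is also bounded within any distance $O(1/P)$ of the disc. It is bounded below at a point within distance $O(1/P)$ of each cell. By Jensen's formula, each cell contains $O(1)$ zeros.

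The expected number of cells with $\mathcal E_\omega>E$ is at most $CM+Pe^{-(E-o(1))M}=n^{1-E/c+o(1)}$. Markov's inequality gives the upper bound in (c).

*Lower bounds.* Consider the functions $s\mapsto a^\circ(1-s/P)$. They are real for real $s$ and locally uniformly bounded. By (18) and Bernstein's inequality, they are below a negative constant at some fixed small $s>0$. Since $\|a^\circ-1\|\le C/\sqrt P$, they exceed $1/2$ at some fixed large $s$. Every subsequential limit is therefore non-constant and has a zero between these two points.

By the theorems of Montel and Hurwitz, there are $\rho,\delta>0$ with the following property for large $n$. Any analytic function within $2\delta$ of $a^\circ$ on $\mathcal D_0(\rho)$ has a zero in the interior of that cell. By Lemma 3, w.o.p. each matching frequency thus gives a zero in the open disc for *every* $a_p^X$ with $P_0\le p\le P$.

To finish (a), take $P_0=P$ and let $\vartheta\downarrow\pi/2$. Proposition 3(a) gives the lower bound $e^{-(\pi^2/8+o(1))M}$. The other term of the minimum can be the smaller one only when $M<(8/\pi^2)\log P$. In that range, Proposition 3(b) gives the lower bound

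$$e^{-o(M)}\min\{1,\ Pe^{-\pi^2M/4}\}.$$

For (b) and (c), take $P_0\sim cn/\log n$ and $\vartheta^2<c$, with $P_0$ the smallest order under consideration. The number of independent events that occur in Proposition 3(b) has mean at least $n^{1-\vartheta^2/c-o(1)}$, which diverges. With probability tending to one, it is at least half its mean. The corresponding cells are disjoint, so they give distinct zeros. This proves the second assertion of (b). Letting $\vartheta\downarrow\pi/2$ gives the lower bound in (c). ∎

## 5 Conclusions

For Gaussian ARMA data with known mean, least squares first violates stationarity at order $(\pi^2/4+o(1))\,n/\log n$. Below that order, the non-convex constraint in (2) can be ignored with probability tending to one. Just above it, a rule that discards non-stationary fits discards whole ranges of orders. This need not change the selected model, since a criterion may favor a much smaller order.

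We have not treated orders much larger than $n/\log n$, the critical window, non-Gaussian innovations, an estimated intercept, or true roots that approach the unit circle as $n$ grows. The theorem also concerns the conditional likelihood only. Lemma 1 holds for any data with non-singular Gram matrices, and may be a starting point for some of these cases.
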